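\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal evaluation complexity of second-order methods for quartically-regularised
cubic polynomials with Gaussian coefficients, in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order tensor methods need an approximate local minimizer of a cubic polynomial with
quartic regularization. Second-order methods converge linearly on this sub-problem when it is
convex, but the known dimension-free bounds for the nonconvex case are powers of $1/\epsilon$.
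We determine the average-case evaluation complexity when the linear, quadratic and cubic terms
are independent isotropic Gaussians with fixed positive weights, and the dimension tends to
infinity at fixed $\epsilon$. There is an explicit threshold $\sigma_c$ for the regularization
weight $\sigma$. Finding a point with gradient norm at most $\epsilon$ and Hessian eigenvalues
at least $-\epsilon$ takes $\Theta(\log\log(1/\epsilon))$ Hessian evaluations if
$\sigma>\sigma_c$, and $\Theta(\log(1/\epsilon))$ if $\sigma\le\sigma_c$. In this model, a linear
rate is therefore attainable for every $\sigma>0$, although below the threshold the Hessian at the
computed point is nearly singular. The lower bounds hold for all randomized algorithms. If the
linear and quadratic terms are removed, a linear rate is impossible: such a point at a fixed
distance from the origin costs $\Omega(\epsilon^{-1/2})$ evaluations.
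\end{abstract}

\section{Introduction and Problem Set-up}

Each iteration of the adaptive regularization method AR$3$ \cite{BGMST} locally minimizes a cubic
Taylor polynomial plus a multiple of $\|s\|^4$. When this model is convex, Nesterov \cite{Nes}
minimizes it by a second-order method with a global linear rate that is independent of the
dimension. Cartis and Zhu \cite{CZ} extended his approach to nonconvex models. Their QQR method
has favourable guarantees when the smallest Hessian eigenvalue is away from zero. The remaining
\emph{locally nearly convex} iterations limit the overall bound to
$\mathcal O(\epsilon^{-3/2})$. Yet on their test problems with Gaussian coefficients, accuracy
$10^{-5}$ is reached in at most a few tens of iterations on average.

This paper asks whether a dimension-free linear rate is possible on such random nonconvex
problems, and whether any method can do better.

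\subsection{Minimizing a Random Quartically-regularised Cubic Polynomial}

For $s\in\R^n$, let
\begin{equation}\label{m3}
m_3(s)=-a\,g^Ts-\frac b2\,s^TWs-\frac c6\,T[s]^3+\frac\sigma4\|s\|^4 .
\end{equation}
The vector $g$, the symmetric matrix $W$ and the symmetric tensor $T$ have centred Gaussian
entries, independent up to symmetry. The variance is $1/n$ for entries with distinct indices,
$2/n$ when exactly two indices agree, and $6/n$ for $T_{iii}$. The law is orthogonally invariant,
and we call $W$ a GOE matrix. With probability tending to one, $\|g\|=1+o(1)$ and the operator
norms of $W$ and $T$ are bounded by an absolute constant \cite{TS}. This is the form of the test
problems of \cite{CZ}, made isotropic and scaled so that all four terms matter as $n\to\infty$.

An \emph{evaluation} returns $m_3$, $\nabla m_3$ and $\nabla^2m_3$ at one point. An algorithm knows
$n,a,b,c,\sigma,\epsilon$, may be randomized, and may do any computation between evaluations.
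Its goal is a point $s$ with
\begin{equation}\label{goal}
\|\nabla m_3(s)\|\le\epsilon,\qquad \lambda_{\min}[\nabla^2m_3(s)]\ge-\epsilon,\qquad
m_3(s)<m_3(0).
\end{equation}
For $a,b,c>0$, define
\[
q_c=\frac{\sqrt2\,a}{c},\qquad \sigma_c=\frac{2\sqrt{b^2+c^2q_c}}{q_c},\qquad
L(\epsilon)=\begin{cases}\log\log(1/\epsilon),&\sigma>\sigma_c,\\
\log(1/\epsilon),&\sigma\le\sigma_c.\end{cases}
\]

\begin{theorem}[Average-case complexity]\label{main}
Fix $a,b,c,\sigma>0$. There are $C,\epsilon_0>0$, depending only on these four numbers, such that
the following hold for each fixed $\epsilon\in(0,\epsilon_0)$ as $n\to\infty$.
\begin{enumerate}
\item Algorithm~\ref{alg} uses at most $CL(\epsilon)$ evaluations and $\epsilon^{-C}n^2$ further
arithmetic operations. With probability tending to one, its output satisfies \eqref{goal} and,
if $\sigma\le\sigma_c$, also $\lambda_{\min}[\nabla^2m_3(s)]\le\epsilon$.
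\item For any algorithm using at most $L(\epsilon)/C$ evaluations, the probability that its
output satisfies $\|\nabla m_3(s)\|\le\epsilon$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{theorem}[No linear rate for a pure tensor term]\label{pure}
Let $a=b=0$ and fix $c,\sigma,\varrho>0$. There are $C,\epsilon_0>0$ such that, for each fixed
$\epsilon\in(0,\epsilon_0)$ and any algorithm using at most $\epsilon^{-1/2}/C$ evaluations, the
probability that the output satisfies $\|s\|\ge\varrho$ and the first two conditions in
\eqref{goal} tends to zero as $n\to\infty$.
\end{theorem}

\noindent\textbf{The contributions, all for the model \eqref{m3} in this limit, are as follows.}
\begin{itemize}\itemsep0em
\item We obtain a linear rate, counted in evaluations, for all positive weights. For
$\sigma\le\sigma_c$ the method ends in the locally nearly convex regime, so the rate does not
come from local strong convexity.
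\item We prove matching lower bounds with no restriction on the algorithm. In particular,
$\sigma_c$ is exactly where superlinear convergence ceases to be possible.
\item We show that the lower-order terms cannot both be dropped. Without them the complexity is
at least a power of $1/\epsilon$.
\end{itemize}

\subsection{Related Work Regarding Random Polynomials}

For functions with Lipschitz second and third derivatives, He and Zhang \cite{HZ} recently gave a
second-order method with worst-case complexity
$\widetilde{\mathcal O}(\max\{\epsilon_g^{-4/3},\epsilon_H^{-2}\})$ for gradient and curvature
tolerances $\epsilon_g,\epsilon_H$. Beyond the worst case, average-case optimal methods are known
for convex quadratics \cite{PS}. Cortild and Cartis \cite{CC} give smoothed complexity bounds,
including one for the cubic Newton method.

On a sphere, \eqref{m3} is a mixed spherical spin glass with an external field. The number $q_c$
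is the squared radius at which its landscape stops being topologically trivial \cite{Fyo}.
Subag's Hessian descent \cite{Sub} and incremental message passing \cite{AMS,HS1} build a point
from many short orthogonal steps. As the steps shrink, the outputs become approximately critical
\cite{HS1}, and their values approach a threshold that Lipschitz algorithms cannot pass
\cite{HS2}. Montanari and Subag \cite{MS} use related methods for random polynomial equations.
Huang and Sellke \cite{HS3} prove hardness results for stable local optima of spin glasses, and
physics studies describe a power-law relaxation of gradient descent towards degenerate minima
\cite{FFR}. We know of no earlier linear rate for $\sigma<\sigma_c$, and of no earlier matching
lower bound for Hessian evaluations.

Several of our tools are borrowed. Orthogonal increments, preceded by a phase that absorbs the
linear term, come from \cite{Sub,AMS,HS1}. The Gaussian conditioning argument is Bolthausen's
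\cite{Bol}, and for $\sigma\ge\sigma_c$ our solution is the usual TAP fixed point. Tree bases for
high-dimensional iterations appear in \cite{JP}. The link between Newton's method and the Strahler
order of trees appears in \cite{EKL}. The new parts are the construction for $\sigma<\sigma_c$,
its curvature estimate, and the lower bounds.

\subsection{Motivation for the Method}

A Hessian evaluation at $u$ reveals the matrix $T[u]$. A step $v$ in an unexplored direction
creates an unpredictable gradient $\frac12T[v]^2$ of size about $\|v\|^2$. A linear rate thus calls
for geometrically shrinking steps, the first of which have a fixed length. In Hessian descent,
steps of fixed length leave a fixed discretization error.

We let later steps cancel the errors of earlier ones. Each step is tilted slightly away from the
direction of greatest decrease. The tilt gives up some objective value and frees a part of the
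step to carry corrections. This needs one extra Hessian per step, and the matrix $W$ absorbs a
side effect of the corrections. A Hardy-type inequality shows that no negative curvature results.

Section~\ref{sec2} presents the method and its complexity. Section~\ref{sec3} proves two technical
lemmas. Section~\ref{sec4} contains the lower bounds, and Section~\ref{sec5} concludes.

\section{The Layered Hessian Method}\label{sec2}

\subsection{Choice of Parameters}

We first choose a squared radius $q$ and a scale $\theta>0$.

\textbf{Case 1 ($\sigma\ge\sigma_c$).} Let $\theta^2=(a^2+b^2q+c^2q^2/2)/q$, where $q\in(0,q_c]$
solves $\sigma q=\theta+(b^2+c^2q)/\theta$. A solution exists because the right side tends to
infinity as $q\to0$ and equals $\sigma_cq_c$ at $q_c$. Take $q=q_c$ if $\sigma=\sigma_c$. We have
$\theta^2\ge b^2+c^2q$, strictly if $\sigma>\sigma_c$.

\textbf{Case 2 ($\sigma<\sigma_c$).} Let $q>q_c$ solve $\sigma q=2\sqrt{b^2+c^2q}$, and let
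$\theta^2=b^2+c^2q$.

Replacing $m_3(s)$ by $c^2\theta^{-3}m_3(\theta s/c)$ changes the tolerances by constant factors.
In Sections~\ref{sec2} and~\ref{sec3} we may therefore assume $c=\theta=1$. Then
\[
\beta:=b^2+q\le1,\qquad \sigma q=1+\beta,\qquad \sigma>1 .
\]
The method takes orthogonal steps of squared lengths $\delta_1,\delta_2,\dots$, which sum to $q$.
Put $\delta_0=q_c$ and, for $j\ge1$,
\[
r_j=\sum_{i\ge j}\delta_i,\qquad \beta_j=\beta-r_j,\qquad
t_j=\beta_j+\frac{\delta_{j-1}^2}{2\delta_j},\qquad \chi_j=\sqrt{\frac{1-\omega_j^2}{t_j}} .
\]
The lengths $\delta_j$ and the tilts $\omega_j$ are chosen as follows.

In Case 1, set $j_0=\infty$, $\omega_j=0$, $r_1=q$ and
\begin{equation}\label{newton}
r_{j+1}=\frac{r_j^2}{2(1-\beta+r_j)} .
\end{equation}
Subtracting consecutive relations, and using $q=a^2+b^2q+q^2/2$ for $j=1$, gives
$(1-\beta_j)\delta_j=\delta_{j-1}^2/2$. Hence $t_j=\chi_j=1$.

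In Case 2, we have $\beta=1$ and $t_*:=b^2+q_c<1$. Fix a large integer $j_0$ and set
\[
\delta_j=2^{-j}q_c,\quad\omega_j=0\quad(j\le j_0);\qquad
\kappa=\frac{\delta_{j_0}}{r_{j_0}};\qquad
\delta_j=\kappa r_j,\quad \omega_j=\sqrt\kappa\,r_j\quad(j>j_0).
\]
For $j\le j_0$ we have $t_j=t_*$ and $r_j=1-t_*+2\delta_j$, so $\kappa\to0$ as $j_0\to\infty$. For
$j>j_0$ we have $r_j=(1-\kappa)r_{j-1}$ and $t_j=1-r_j+\kappa r_j/(2(1-\kappa)^2)$.
Viewing $\chi_j$ as a smooth function of $r_j$ gives, for small $\kappa$ and $j>j_0$,
\begin{equation}\label{chi}
\chi_j=\beta_j^{-1/2}+O(\kappa r_j),\qquad
\chi_j-\chi_{j+1}=\delta_j\big(\tfrac12\beta_j^{-3/2}+O(\kappa)\big),\qquad
\chi_j\ge1+\tfrac13r_j .
\end{equation}
Also $\beta_{j_0+1}=t_*+O(\kappa)$ and $\chi_{j_0}-\chi_{j_0+1}=O(\kappa)$. Here, and in
Sections~\ref{sec:layers} and~\ref{sec:hardy}, constants do not depend on $j_0$. We take $j_0$
large enough for those sections and then keep it fixed. It does not depend on $\epsilon$.

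\subsection{A Tree Model for Large Dimensions}

We construct an exact solution in a Hilbert space that describes the limit $n\to\infty$.
Trees are built from leaves $\eta_1,\eta_2,\dots$ by a unary operation
$\mathsf r\mapsto\mathsf r^+$ and a commutative binary operation $\mathsf r\vee\mathsf s$.
The leaf $\eta_j$ has \emph{order} $j$, and $\mathsf r^+$ has the order of $\mathsf r$. The order of
$\mathsf r\vee\mathsf s$ is the larger of the two orders if they differ, and their common order
plus one otherwise.

Let $\cH$ be the real Hilbert space with the trees as an orthonormal basis, and let $\cH_j$ be the
closed span of the trees of order $j$. Define a linear map $A$ and a symmetric bilinear map $B$ by
$A\mathsf r=\mathsf r^+$ and
$B(\mathsf r,\mathsf s)=\sqrt{1+\mathbf 1_{\mathsf r=\mathsf s}}\;\mathsf r\vee\mathsf s$.
Then $A$ is an isometry, and
\begin{equation}\label{BB}
\ip{B(u,v)}{B(u',v')}=\ip u{u'}\ip v{v'}+\ip u{v'}\ip v{u'} .
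\end{equation}
The leaves, the range of $A$ and the range of $B$ are mutually orthogonal. Write $B_u=B(u,\cdot)$.
The counterparts of $g$, $W$ and $T$ are $\eta_1$ and
\begin{equation}\label{WT}
\mathbf W=A+A^*,\qquad \mathbf T[u,v]=B(u,v)+B_u^*v+B_v^*u .
\end{equation}

\begin{lemma}[Transfer to $\R^n$]\label{transfer}
Let $V$ be the span of a finite set of trees that is closed under taking subtrees. Let $g_1=g$,
and let $g_2,g_3,\dots$ be further independent copies of $g$. For large $n$ there is a random
isometry $\iota$ from the span of $V$, $AV$ and $B(V,V)$ into $\R^n$ with these properties.
\begin{enumerate}\itemsep0em
\item For $\eta_j,u,v\in V$, the norms of $g_j-\iota\eta_j$, $W\iota u-\iota\mathbf Wu$ and
$T[\iota u,\iota v]-\iota\mathbf T[u,v]$ tend to zero in probability.
\item Let $x\in V$, $Q=bW+T[\iota x]$, and let $P$ project onto $\iota V$. Given $P$ and $QP$, the
compression of $Q$ to $(\iota V)^\perp$ is distributed as that of $\sqrt{b^2+\|x\|^2}$ times a GOE
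matrix.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:transfer}. The counterpart of $m_3$ is
\[
\mathbf m(x)=\frac\sigma4\|x\|^4-\ip x{z(x)},\qquad z(x)=a\eta_1+bAx+\tfrac12B(x,x).
\]
With $J=bA+B_x$, we have
\begin{equation}\label{grad}
\nabla\mathbf m(x)=\sigma\|x\|^2x-z(x)-J^*x,\qquad
\|Jv\|^2=(b^2+\|x\|^2)\|v\|^2+\ip xv^2 .
\end{equation}

\subsection{Construction of an Exact Solution}\label{sec:layers}

We define steps $x_j\in\cH_j$ and corrections $d_j\in\cH_j$ recursively. Write
$X_j=\sum_{i\le j}x_i$ and $D_j=\sum_{i\le j}d_i$, with $x_0=X_0=D_0=0$. Put $h_1=a\eta_1$,
$h_j=\frac12B(x_{j-1},x_{j-1})$ for $j>1$, and
\[
J_j=bA+B_{X_{j-1}},\qquad K_j=B_{D_{j-1}}-b^{-1}\ip{D_{j-1}}{X_{j-1}}A .
\]
Layer $j$ is the following linear system for $z_j,w_j\in\cH_j$:
\begin{equation}\label{layer}
\begin{gathered}
z_j=J_jx_j+h_j,\qquad
w_j=\begin{cases}0,&j\le j_0,\\[2pt]
-\dfrac{1-\omega_j}{\beta_j}J_jy_j+r_j^2K_jx_j+\nu_j\eta_j,&j>j_0,\end{cases}\\
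\text{where}\quad x_j=\chi_jz_j+w_j,\qquad y_j=z_j-\chi_jt_jx_j .
\end{gathered}
\end{equation}
Let $\Phi_j$ be the affine map that sends $(z_j,w_j)$ to the right sides in the first line. With
$k_j=\|D_{j-1}\|^2+b^{-2}\ip{D_{j-1}}{X_{j-1}}^2$, the scalar $\nu_j>0$ is given by
\begin{equation}\label{nu}
\nu_j^2=\delta_j\Big[\omega_j^2\Big(1-(1-\omega_j)^2\frac{t_j}{\beta_j}\Big)-r_j^4k_j\Big].
\end{equation}
Finally, let
\begin{equation}\label{corr}
\rho_i=1+\beta-\chi_i(t_i+\beta_i)-\chi_{i+1}\delta_i-\sum_{j>i}\chi_j\delta_j,\qquad
S_i=\sum_{j>\max\{i,j_0\}}r_j^2\delta_j .
\end{equation}
In Case 1, $\rho_i=0$ and we set $d_i=0$. In Case 2 we set $d_i=(\rho_ix_i-\omega_iy_i)/S_i$.

\begin{lemma}[Existence of the layers]\label{exist}
The right side of \eqref{nu} is positive for $j>j_0$, and \eqref{layer} has a unique solution for
every $j$. It satisfies $z_j\perp w_j$, $x_j\perp y_j$, and
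\[
\|x_j\|^2=\delta_j,\quad\|z_j\|^2=t_j\delta_j,\quad\|w_j\|^2=\omega_j^2\delta_j,\quad
\|y_j\|^2=t_j\omega_j^2\delta_j .
\]
In Case 2, moreover, $\|d_j\|\le C\kappa\sqrt{\delta_j}/r_j$.
\end{lemma}

\begin{proof}
\textbf{Scalar bounds in Case 2.} For $i>j_0$,
\[
\rho_i=\big[2\sqrt{\beta_i}-\chi_i(t_i+\beta_i)\big]+(\chi_i-\chi_{i+1})\delta_i
+\sum_{j\ge i}\int_{\beta_j}^{\beta_{j+1}}(t^{-1/2}-\chi_j)\,dt .
\]
The bracket is $-(\sqrt{t_i}-\sqrt{\beta_i})^2/\sqrt{t_i}+O(\omega_i^2)$. With \eqref{chi}, this gives
$|\rho_i|\le C\kappa r_i^2$. The same bound holds for $i\le j_0$, because then
$\rho_i=\rho_{j_0+1}+O(\kappa)$ and $r_i\ge1-t_*$. Summing a geometric series gives
$S_i\ge r_i^3/C$. The bound on $d_i$ therefore follows from the stated norms of $x_i$ and $y_i$.

Assume the lemma below layer $j$. The $d_i$ are orthogonal and
$\delta_i/r_i^2\le1/r_{i+1}-1/r_i$, so
\[
k_j\le\|D_{j-1}\|^2/b^2\le C\kappa^2/r_j .
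\]
For $j>j_0$ we have $t_j/\beta_j\le1+C\kappa r_j$. Hence, for small $\kappa$,
\begin{equation}\label{slack}
\nu_j^2\ge\delta_jr_j^3\big(\tfrac12\kappa^{3/2}-C\kappa^2\big)\ge\tfrac14\omega_j^3\delta_j .
\end{equation}

\textbf{Solving the layer.} By \eqref{BB}, $J_j$ and $K_j$ act on $\cH_j$ as $\sqrt{\beta_j}$ and
$\sqrt{k_j}$ times isometries into $\cH_j$. Their ranges are orthogonal to each other, to $h_j$ and
to $\eta_j$. Also $\|h_j\|^2=\delta_{j-1}^2/2=(t_j-\beta_j)\delta_j$.

If $j\le j_0$, the equation is $z_j=\chi_jJ_jz_j+h_j$. The map contracts by the factor
$\sqrt{1-\tau_j}$, where $\tau_j=1-\beta_j/t_j$. Pythagoras' theorem gives $\|z_j\|^2=t_j\delta_j$,
and the other claims follow.

If $j>j_0$, a pair with Gram matrix $\Gamma$ is sent by $\Phi_j$ to a pair with Gram matrix
$\mathcal L(\Gamma)+\Sigma$. Here $\Sigma=\operatorname{diag}(\|h_j\|^2,\nu_j^2)$, and $\mathcal L$ is
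linear and preserves the semidefinite order. Put
$G=\operatorname{diag}(t_j\delta_j,\omega_j^2\delta_j)$. Since $y_j=\omega_j^2z_j-\chi_jt_jw_j$, a pair
with Gram matrix $G$ gives orthogonal vectors $x_j,y_j$ of the stated norms. With \eqref{nu}, this
shows $G=\mathcal L(G)+\Sigma$. By \eqref{slack},
\[
\mathcal L(G)\preceq(1-\tau_j)G,\qquad \tau_j=\min\{1-\beta_j/t_j,\ \omega_j/4\}.
\]
Thus $\Phi_j$ contracts by the factor $\sqrt{1-\tau_j}$ in the norm
$\lambda_{\max}[G^{-1/2}\Gamma G^{-1/2}]^{1/2}$ on pairs. The Gram matrix of its fixed point solves
$\Gamma=\mathcal L(\Gamma)+\Sigma$. It equals $G$ because $\mathcal L^m\to0$.
\end{proof}

From now on $x=\sum_jx_j$ and $J=bA+B_x$. Note that $\|x\|^2=q$ and $z(x)=\sum_jz_j$.

\begin{lemma}[First-order condition]\label{first}
We have $\nabla\mathbf m(x)=0$ and $\mathbf m(x)<0$.
\end{lemma}

\begin{proof}
The operator $J^*$ annihilates leaves, and satisfies $J^*Au=bu$ and
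$J^*B(u,v)=\ip xu v+\ip xv u$. Applying it to \eqref{layer} gives
\begin{equation}\label{adj}
\begin{aligned}
J^*z_j&=\beta_jx_j+\delta_jX_{j-1}+\delta_{j-1}x_{j-1},\\
J^*w_j&=-(1-\omega_j)y_j+r_j^2\delta_jD_{j-1}\qquad(j>j_0).
\end{aligned}
\end{equation}
Substitute these and $z_i=\chi_it_ix_i+y_i$ into \eqref{grad}. The component of
$\nabla\mathbf m(x)$ in $\cH_i$ is $\rho_ix_i-\omega_iy_i-S_id_i=0$.

Next, $\mathbf m(x)\le q/2-\sum_j\chi_jt_j\delta_j$. The sum equals $q$ in Case 1. In Case 2,
$t_j\ge\beta_{j+1}-\kappa$, so the sum is at least
$\int_{b^2}^1\sqrt t\,dt-C\kappa\ge\frac23q-C\kappa$.
\end{proof}

\begin{lemma}[Second-order condition]\label{second}
There is a closed subspace $\cS\subset\cH$, with orthogonal projection $P_\cS$, such that
$P_\cS(I-J)$ is compact and
\[
\ip x{B(v,v)}-\ip xv^2\le\|P_\cS(I-J)v\|^2\qquad\text{for all }v\in\cH .
\]
\end{lemma}

The proof is in Section~\ref{sec:hardy}.

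\subsection{The Algorithm and its Complexity}

To run \eqref{layer} in $\R^n$, replace the products with $A$ and $B$ using \eqref{WT}:
\begin{equation}\label{impl}
Au\ \longrightarrow\ Wu-A^*u,\qquad B(u,v)\ \longrightarrow\ T[u]v-B_u^*v-B_v^*u .
\end{equation}
Every vector generated is a combination of leaves and of products $Au'$ and $B(u',v')$ of earlier
vectors. By \eqref{BB}, the subtracted terms in \eqref{impl} are therefore combinations of earlier
vectors. Their coefficients come from the Gram matrix of the same computation in $\cH$, which
\eqref{BB} determines recursively. They depend neither on $n$ nor on the data.

\begin{algorithm}[ht]
\caption{Layered Hessian Method}\label{alg}
\textbf{Initialization:} Choose numbers $k$ of layers and $\ell$ of sweeps. Take all scalars in
\eqref{layer}--\eqref{corr}, and the scalar in $K_j$, from the exact construction. Evaluate $m_3$
at $0$ to obtain $g$ and $W$. Use $g$ for $\eta_1$ and independent $N(0,I_n/n)$ vectors for the
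other leaves.\\
\For{$j=1,\dots,k$}{
\textbf{Step 1: Evaluation.} Evaluate the Hessian at $u=X_{j-1}$ and $u=D_{j-1}$, and form
$T[u]=\sigma(\|u\|^2I_n+2uu^T)-bW-\nabla^2m_3(u)$. Obtain $T[x_{j-1}]$ by subtraction.\\
\textbf{Step 2: Linear solve.} Apply $\Phi_j$ to the zero pair $\ell$ times, using \eqref{impl}.\\
\textbf{Step 3: Update.} Form $x_j$, $y_j$, $d_j$, $X_j$ and $D_j$.}
\textbf{Output:} $s=X_k$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}, Part 1]
Constants may now depend on $j_0$. Let $\epsilon'$ be a small constant multiple of $\epsilon$, and
let $k$ be the least index with $r_{k+1}\le\epsilon'^2$. The sequence $r_j$ decreases at least
geometrically. By \eqref{newton}, it converges quadratically if $\sigma>\sigma_c$. So the number
of evaluations is at most $2k+1=O(L(\epsilon))$.

\textbf{Accuracy of the solves.} Run the algorithm in $\cH$. Its output $\tilde x$ is a finite
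combination of trees. For $j\le k$, the proof of Lemma~\ref{exist} gives
$\tau_j\ge r_j/C\ge\epsilon^2/C$. The contraction norm there is equivalent to the Hilbert norm up
to a factor $\epsilon^{-C}$. Hence, if the earlier layers have a sufficiently small error $e$,
layer $j$ has error at most $\epsilon^{-C}(e+\exp(-\ell\epsilon^2/C))$. Some
$\ell=O(k\epsilon^{-2}\log(1/\epsilon))$ thus ensures $\|\tilde x-x\|\le2\epsilon'$. This also
proves the operation count.

\textbf{Value and gradient.} Take $V$ as in Lemma~\ref{transfer}, containing all vectors of this
run. Induction over the operations gives $s=\iota\tilde x+o(1)$ in probability. By
Lemmas~\ref{transfer} and~\ref{first},
\[
\|\nabla m_3(s)\|\le C\epsilon'+o(1),\qquad m_3(s)\le\mathbf m(x)+C\epsilon'+o(1).
\]

\textbf{Curvature.} By compactness, $P_\cS(I-J)$ is within $\epsilon'$ of $P_{\cS'}(I-J)$ for some
finite-dimensional $\cS'\subset\cS$. Enlarge $V$ so that $\|(I-P_V)P_{\cS'}\|\le\epsilon'$. Put
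$\tilde J=bA+B_{\tilde x}$. Lemma~\ref{second} then gives
\begin{equation}\label{finite}
\ip{\tilde x}{B(v,v)}-\ip{\tilde x}v^2\le\|P_V(I-\tilde J)v\|^2+C\epsilon'\|v\|^2 .
\end{equation}

Let $Q$ and $P$ be as in Lemma~\ref{transfer} for $\tilde x$. Put
$\tilde\beta=b^2+\|\tilde x\|^2$, and let $\Pi$ project onto the range of $(I-P)QP$. We use the
following fact \cite{BN}. The largest eigenvalue of $\sqrt{\tilde\beta}$ times a GOE matrix plus a
nonzero projection of bounded rank tends to $1+\tilde\beta$ if $\tilde\beta\le1$, and to
$2\sqrt{\tilde\beta}\le1+\tilde\beta$ otherwise. So, uniformly over $u'\perp\iota V$,
\[
u'^TQu'\le(1+\tilde\beta+o(1))\|u'\|^2-\|\Pi u'\|^2 .
\]
Write a unit vector as $u=\iota v+u'$ with $v\in V$. Completing a square gives
\[
2u'^TQ\iota v-\|\Pi u'\|^2\le\|(I-P)Q\iota v\|^2 .
\]
Also $Q\iota v=\iota(\tilde Jv+\tilde J^*v+B_v^*\tilde x)+o(1)$, where the last two terms in the
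parentheses lie in $V$. With \eqref{grad}, these facts give
\begin{align*}
1+\tilde\beta-u^TQu
&\ge(1+\tilde\beta)\|v\|^2-2\ip v{\tilde Jv}-\ip{\tilde x}{B(v,v)}-\|(I-P_V)\tilde Jv\|^2-o(1)\\
&=\|P_V(I-\tilde J)v\|^2-\ip{\tilde x}v^2-\ip{\tilde x}{B(v,v)}-o(1).
\end{align*}
Now $\sigma>1$ and $\sigma\|\tilde x\|^2=1+\tilde\beta+O(\epsilon')$. By \eqref{finite}, uniformly
in $u$,
\[
u^T\nabla^2m_3(s)u=\sigma\|\tilde x\|^2+2\sigma\ip{\tilde x}v^2-u^TQu+o(1)\ge-C\epsilon'-o(1).
\]
Finally, if $\sigma\le\sigma_c$ then $\beta=1$. Restricting to $(\iota V)^\perp$ gives
$\lambda_{\min}[\nabla^2m_3(s)]\le\sigma\|\tilde x\|^2-2\sqrt{\tilde\beta}+o(1)\le C\epsilon'+o(1)$.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{sec3}

\subsection{Proof of Lemma~\ref{transfer}}\label{sec:transfer}

List the trees of $V$ so that each follows its subtrees. Then list the remaining trees in $AV$ and
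$B(V,V)$. For the next tree $\eta_j$, $\mathsf r^+$ or $\mathsf r\vee\mathsf s$, \emph{expose} the
vector $g_j$, $W\iota\mathsf r$ or $T[\iota\mathsf r,\iota\mathsf s]$, respectively. Define the image
of the tree as the normalized component of this vector orthogonal to the earlier images.

At each stage, complete the current images to an orthonormal basis. The exposed vectors determine
some entries of $W$ and $T$ in this basis. By orthogonal invariance and induction, the other entries
are conditionally independent and have their original laws. In particular, the new component has
norm tending to $\sqrt2$ for $\mathsf r\vee\mathsf r$, and to $1$ for every other tree.

Consider an exposed entry $T[\iota\mathsf r,\iota\mathsf s,\iota\mathsf t]$. Name the trees so that
$\{\mathsf r,\mathsf s\}$ is the first of its pairs to be exposed. If
$\mathsf t=\mathsf r\vee\mathsf s$, the entry is the norm just computed. If $\mathsf t$ is listed
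later, the entry is zero. If $\mathsf t$ is listed earlier, the entry is a fresh Gaussian of variance
at most $6/n$. In the last two cases none of the three trees is the join of the other two. So in all
cases the entry tends to $\ip{\mathbf T[\mathsf r,\mathsf s]}{\mathsf t}$. The same argument applies
to $W$ and the $g_j$. Each exposed vector lies in the range of $\iota$, which proves Part 1.

For Part 2, stop after the trees of $V$. The exposed entries, and those that determine $QP$, have at
most one index in $(\iota V)^\perp$. The compression of $Q$ involves only entries with two such
indices. These are independent of the former entries and have the stated law. \qed

\subsection{Proof of Lemma~\ref{second}}\label{sec:hardy}

In Case 1 we have $x=z(x)$, so the left side is zero and $\cS=\{0\}$ suffices. In Case 2, let $\cS$
be the closed span of the orthogonal vectors $z_j$ and $w_j$. Since
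$w_j=\omega_j^2x_j-\chi_jy_j$, equation \eqref{adj} gives
\begin{equation}\label{adj2}
\begin{aligned}
(I-J^*)z_j&=(\chi_jt_j-\beta_j)x_j+y_j-\delta_jX_{j-1}-\delta_{j-1}x_{j-1},\\
(I-J^*)w_j&=\omega_j^2x_j-(\chi_j-1+\omega_j)y_j-r_j^2\delta_jD_{j-1}\qquad(j>j_0).
\end{aligned}
\end{equation}
Divided by $\|z_j\|$ and $\|w_j\|$ respectively, these vectors have norm $O(\sqrt{r_j})$. Hence
$P_\cS(I-J)$ is Hilbert--Schmidt.

Fix $v$. Put $u_j=\ip v{x_j}$, $U_j=\ip v{X_j}$ and $p_j=\ip v{y_j}$. Let $\phi_j$ be the norm of the
projection of $v$ onto $\operatorname{span}\{x_j,y_j\}$, and define
\[
E=\sum_jr_j^2\phi_j^2=E_1+E_2,\qquad E_1=\sum_j\frac{r_j^2u_j^2}{\delta_j},\qquad
E_2=\sum_{j>j_0}\frac{r_j^2p_j^2}{t_j\omega_j^2\delta_j}.
\]
Let $Y_j=\sum_{i\le j}\sqrt{\delta_i}\,\phi_i$, a bounded sequence. Summation by parts gives
\[
\sum_j\delta_jY_j^2=\sum_jr_j(Y_j^2-Y_{j-1}^2)\le2\sum_jr_j\phi_j\sqrt{\delta_j}\,Y_j .
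\]
The Cauchy--Schwarz inequality and Lemma~\ref{exist} now yield
\begin{equation}\label{hardy}
\sum_j\delta_jY_j^2\le4E,\qquad |U_j|\le Y_j,\qquad r_j|\ip v{D_{j-1}}|\le C\kappa Y_j .
\end{equation}
We also have $|u_j|\le\sqrt{\delta_j}\phi_j$, $|p_j|\le\sqrt{\kappa\delta_j}\,r_j\phi_j$ and
$Y_{j_0}^2\le CE$. Every error term below is bounded by these estimates and \eqref{chi}.

Write $\|P_\cS(I-J)v\|^2=Q_1+Q_2$, where
\[
Q_1=\sum_j\zeta_j^2,\quad\zeta_j=\frac{\ip v{(I-J^*)z_j}}{\sqrt{t_j\delta_j}},\qquad
Q_2=\sum_{j>j_0}\zeta_j'^2,\quad\zeta_j'=\frac{\ip v{(I-J^*)w_j}}{\omega_j\sqrt{\delta_j}} .
\]
By \eqref{adj2}, for $j>j_0$ and up to sequences of $\ell^2$ norm at most $C\sqrt{\kappa E}$,
\begin{equation}\label{zeta}
\zeta_j\approx(1-\sqrt{\beta_j})\frac{u_j}{\sqrt{\delta_j}}-\sqrt{\frac{\delta_j}{\beta_j}}\,U_j,\qquad
\zeta_j'\approx-(\chi_j-1+\omega_j)\frac{p_j}{\omega_j\sqrt{\delta_j}} .
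\end{equation}
Since $\chi_j-1\ge r_j/3$, it follows that
\begin{equation}\label{Q2}
Q_2\ge E_2/C-C\sqrt\kappa\,E .
\end{equation}

\textbf{Step 1: the left side.} By \eqref{BB} and \eqref{layer},
\begin{align*}
\ip{z_j}{B(v,v)}&=2u_jU_{j-1}+u_{j-1}^2=(U_j^2-u_j^2)-(U_{j-1}^2-u_{j-1}^2),\\
\ip{w_j}{B(v,v)}&=-2\frac{1-\omega_j}{\beta_j}p_jU_{j-1}+2r_j^2u_j\ip v{D_{j-1}}\qquad(j>j_0).
\end{align*}
The second line sums to $O(\sqrt\kappa E)$. Sum the first by parts with weights $\chi_j$, which are
constant for $j\le j_0$ and tend to $1$. This gives
\begin{equation}\label{left}
\ip x{B(v,v)}-\ip xv^2=\sum_{j\ge j_0}(\chi_j-\chi_{j+1})(U_j^2-u_j^2)+O(\sqrt\kappa E)
\le\Lambda+C\sqrt\kappa\,E,
\end{equation}
where $\Lambda=\frac12\sum_{j>j_0}\beta_j^{-3/2}\delta_jU_j^2$.

\textbf{Step 2: the initial layers.} We have $\sum_{j\le j_0}z_j=\sqrt{t_*}X_{j_0}$. By \eqref{adj},
its image under $J^*$ is $\beta_{j_0+1}X_{j_0}-\delta_{j_0}x_{j_0}$. Test with this one vector and use
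$\|X_{j_0}\|^2\le t_*$ to obtain
\begin{equation}\label{head}
\sum_{j\le j_0}\zeta_j^2\ge\frac{(1-\sqrt{t_*})^2}{t_*}\,U_{j_0}^2-C\kappa E .
\end{equation}
Let $P'$ project onto $\operatorname{span}\{x_j:j\le j_0\}$. This span is invariant under $J^*$,
which agrees on it with $J_{j_0+1}^*$. So $P'Jv=P'J_{j_0+1}P'v$, and \eqref{grad} gives
\begin{equation}\label{head2}
\Big(\sum_{j\le j_0}\zeta_j^2\Big)^{1/2}=\|P'(I-J)v\|\ge(1-\sqrt{t_*})\|P'v\|-|U_{j_0}| .
\end{equation}

\textbf{Step 3: a Hardy inequality with a margin.} Put $\gamma=t_*^{3/2}/4$ and
\[
\Psi(t)=2t^{-1/2}-t^{-1}-\gamma t^{-2},\qquad F(t)=(1-\sqrt t)\Psi(t).
\]
Direct calculation gives
\begin{equation}\label{riccati}
F'+\frac{2\Psi}{\sqrt t}-\Psi^2=\frac1{2t^{3/2}}+\frac\gamma{2t^{5/2}}-\frac{\gamma^2}{t^4},\qquad
F(t_*)+\frac{(1-\sqrt{t_*})^2}{t_*}=\frac{3(1-\sqrt{t_*})}{4\sqrt{t_*}} .
\end{equation}
For $j>j_0$, use
$\zeta_j^2\ge-2\Psi(\beta_j)\sqrt{\delta_j}\,U_j\zeta_j-\Psi(\beta_j)^2\delta_jU_j^2$ and insert
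\eqref{zeta}. We have $2u_jU_j=U_j^2-U_{j-1}^2+u_j^2$ and
$\sum_{j>j_0}|F(\beta_j)|u_j^2\le C\kappa E$. Since $F(1)=0$, summation by parts gives
\[
\sum_{j>j_0}\zeta_j^2\ge F(t_*)U_{j_0}^2+
\sum_{j>j_0}\Big(F'+\frac{2\Psi}{\sqrt t}-\Psi^2\Big)\Big|_{t=\beta_j}\delta_jU_j^2-C\sqrt\kappa\,E .
\]
For small $\kappa$, we have $\frac12\gamma t^{-5/2}-\gamma^2t^{-4}\ge\gamma/5$ on $[\beta_{j_0+1},1]$.
Adding \eqref{head} and using \eqref{riccati}, we conclude that
\begin{equation}\label{margin}
Q_1-\Lambda\ge Z/C-C\sqrt\kappa\,E,\qquad Z:=U_{j_0}^2+\sum_{j>j_0}\delta_jU_j^2 .
\end{equation}

\textbf{Step 4: absorbing the errors.} Since $1-\sqrt{\beta_j}\ge r_j/2$, equations \eqref{zeta}
and \eqref{head2} give $E_1\le C(Q_1+Z)+C\kappa E$. Also $\Lambda\le CZ$. So \eqref{margin} improves to
$Q_1-\Lambda\ge E_1/C-C\sqrt\kappa E$. Together with \eqref{Q2} and \eqref{left}, this gives
\[
\|P_\cS(I-J)v\|^2-\ip x{B(v,v)}+\ip xv^2\ge(1/C-C\sqrt\kappa)E\ge0
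\]
for small $\kappa$. \qed

\section{Lower Bounds for Arbitrary Algorithms}\label{sec4}

In this section we only normalize $c=1$, by dividing $m_3$ by $c$. The symbols
$x,z,J,q,\delta_j,r_j,\beta_j$ now refer to the output of an arbitrary algorithm.

\subsection{A Limiting Representation}

\begin{lemma}\label{rep}
Let $a,b\ge0$. Suppose that, with probability not tending to zero as $n\to\infty$, an algorithm
using $k-1$ evaluations returns $s$ with $\|\nabla m_3(s)\|\le\epsilon$ and $\|s\|\ge\varrho\ge0$.
Then there are real Hilbert spaces $\{0\}=\cK_0\subset\dots\subset\cK_{k+1}$, isometries
$A_0,\dots,A_k$ of $\cK_{k+1}$, unit vectors $e_0,\dots,e_k$ and orthonormal vectors $v_1,\dots,v_k$
with these properties.
\begin{enumerate}\itemsep0em
\item The ranges of the $A_j$ and the vectors $e_j$ are all mutually orthogonal.
\item $\cK_i$ contains $v_1,\dots,v_i$. For $j<i$, it contains $e_j$ and is invariant under $A_j$ and
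$A_j^*$. For $j\ge i$, it is orthogonal to $e_j$ and to the range of $A_j$.
\item For $x\in\cK_{k+1}$, put $s_j=\ip x{v_j}$, $u_j=x-\sum_{i\le j}s_iv_i$ and
\[
z(x)=ae_0+bA_0x+\sum_{j=1}^k\big(s_jA_ju_j+s_j^2e_j/\sqrt2\big).
\]
The gradient of $\frac\sigma4\|x\|^4-\ip x{z(x)}$ has norm at most $\epsilon$ at some
$x\in\operatorname{span}\{v_j\}$ with $\|x\|\ge\varrho$.
\end{enumerate}
If the event also includes $\lambda_{\min}[\nabla^2m_3(s)]\ge-\epsilon$, then we may require
$\sigma\|x\|^2-2\sqrt{b^2+\|x\|^2}\ge-\epsilon$.
\end{lemma}

\begin{proof}
Give the algorithm $e_0=g$ and $W_0=W$, and count its output as one more query. We may then assume
that it chooses orthonormal $v_1,\dots,v_k$ in turn, receives each $T[v_j]$, and returns a vector in
their span. By Gaussian conditioning, for $u,u'\perp v_1,\dots,v_j$ we can write
\[
T[v_j,u,u']=u^TW_ju',\qquad T[v_j,v_j,u]=\sqrt2\,e_j^Tu .
\]
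Here $(W_j,e_j)$ is a copy of $(W,g)$, independent of the history $\mathcal F_j$ up to the choice of
$v_j$. Also $T[v_j]^3\to0$. On $\operatorname{span}\{v_j\}$, the gradient of $m_3$ therefore agrees,
up to $o(1)$ on bounded sets, with that of
\begin{equation}\label{limitm}
\frac\sigma4\|x\|^4-a\,e_0^Tx-\frac b2x^TW_0x-\sum_{j=1}^k\Big(\frac{s_j}2u_j^TW_ju_j+\frac{s_j^2}{\sqrt2}e_j^Tu_j\Big).
\end{equation}

We use two facts about independent GOE matrices. Let $\ell_0,\ell_1,\dots$ be the creation operators
on the full Fock space. For each noncommutative polynomial $p$, the normalized trace of
$p(W_0,W_1,\dots)$ tends to the vacuum expectation of $p(\ell_0+\ell_0^*,\ell_1+\ell_1^*,\dots)$
\cite{Voi}. Its norm tends to the norm of that operator \cite{Sch}.

Let $f_1,\dots,f_m$ be orthonormal and $\mathcal F_j$-measurable, and let $P$ project onto their span.
In operator norm,
\[
W_j=W'-PW'-W'P+\sum_i(\xi_if_i^T+f_i\xi_i^T)+o(1),
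\]
where $W'$ and the $\xi_i$ are fresh copies of $W$ and $g$. Apply words in $W_0,\dots,W_{j-1},W'$ to
the $\xi_i$ and to $e_j$. By independence and the trace limit, the resulting vectors generate
orthogonal copies of the Fock space $\mathfrak F$ on $j+1$ letters in the limit. They are
asymptotically orthogonal to each $W'f_i$, and to any given bounded $\mathcal F_j$-measurable vector.
On them, $W_j$ acts as $W'+\sum_if_i\xi_i^T+o(1)$. Moreover, $W_jf_i=\xi_i+o(1)$.

Take the $f_i$ to span finitely many words in $W_0,\dots,W_{j-1}$ applied to
$e_0,\dots,e_{j-1},v_1,\dots,v_j$. This gives countably many limits in probability. Along a subsequence
they hold almost surely, while the event in the lemma occurs infinitely often with positive
probability. Fix such an outcome. The successful outputs are bounded, because the quartic term
dominates. Pass to a further subsequence of successes on which the output coordinates and all inner
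products of words converge.

Let $\cK_j^0$ be the Hilbert space generated by the limits of the words just described, where there
is no $v_{k+1}$. The previous two paragraphs show that
\[
\cK_{j+1}^0=\cK_j^0\oplus\big(\mathfrak F\otimes(\cK_j^0\oplus\R e_j)\big)\oplus\mathcal R,
\]
with $\mathcal R$ invariant under $W_0,\dots,W_j$. By the norm limit, these operators define a
representation of $C^*(\ell_0+\ell_0^*,\dots,\ell_j+\ell_j^*)$ on the complexification of $\mathcal R$.
A representation of a $C^*$-subalgebra extends to a representation of the whole algebra on a larger
Hilbert space \cite[Proposition 2.10.2]{Dix}. Extend it to $C^*(\ell_0,\dots,\ell_j)$ on a space
$\tilde{\mathcal R}$, regarded as real. Define inductively
\[
\cK_{j+1}=\cK_j\oplus\big(\mathfrak F\otimes(\cK_j\oplus\R e_j)\big)\oplus\tilde{\mathcal R}.
\]
For $i\le j$, let $A_i$ act as $\ell_i$ on the last two summands. On $\cK_j$, keep the earlier $A_i$
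and let $A_jf$ be the vacuum vector tensored with $f$. Parts 1 and 2 hold by construction, and
$A_j+A_j^*=W_j$ on $\cK_{k+1}^0$. Hence \eqref{limitm} becomes the function in Part 3.

For the last claim, the Hessian compressed to $\{v_1,\dots,v_k\}^\perp$ is the compression of
$\sigma\|s\|^2I_n-bW_0-\sum_js_jW_j$. Apply eigenvalue interlacing and the semicircle law, on a finite
net of coefficients $(s_j)$.
\end{proof}

For the point $x$ of Lemma~\ref{rep}, let $z=z(x)$ and let $J$ be the derivative of $z(\cdot)$ at $x$.
Put
\[
q=\|x\|^2,\quad\delta_j=s_j^2,\quad r_i=\sum_{j\ge i}\delta_j,\quad\beta=b^2+q,\quad\beta_i=\beta-r_i .
\]
Let $P_i$ project onto $\cK_i^\perp$, and put $\Pi_i=P_{i-1}-P_i$. Parts 1 and 2 give, for $i\ge1$,
\begin{equation}\label{norms}
\|P_ix\|^2\le r_{i+1},\qquad\|P_iz\|^2=\beta_i\|P_ix\|^2+\tfrac12r_i^2,\qquad
\|z\|^2=a^2+b^2q+\tfrac12q^2 .
\end{equation}
At a general point, $\|z(x)\|^2=a^2+b^2\|x\|^2+\frac12(\|x\|^4-\|u_k\|^4)$. Differentiating where
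$u_k=0$ gives $J^*z=\beta x$.

\subsection{Proof of Theorem~\ref{main}, Part 2}

Constants here do not depend on $k$ or $\epsilon$. For $v\in\cK_{i-1}^\perp$ we have $Jv=L_iv+E_iv$, where
\[
L_i=bA_0+\sum_{1\le j<i}s_jA_j,\qquad
E_iv=\sum_{j\ge i}\Big[s_jA_j\Big(v-\sum_{l\le j}\ip v{v_l}v_l\Big)+\ip v{v_j}\big(A_ju_j+\sqrt2s_je_j\big)\Big].
\]
The operator $L_i/\sqrt{\beta_i}$ is an isometry. It commutes with $P_i$ and preserves the range of
$\Pi_i$. The range of $E_i$ is orthogonal to $\cK_i$ and to the range of $L_i$, and
$\|E_i\|\le3\sqrt{r_i}$.

Let $\rho=\sigma qx-z-J^*x$, so that $\|\rho\|\le\epsilon$. For $\epsilon\le a/2$, this forces
$1/C\le q\le C$.

\textbf{At best quadratic convergence.} Both $e_i$ and $Je_i$ are orthogonal to $\cK_i$, and
$\ip z{e_i}=\delta_i/\sqrt2$. Pairing $\rho$ with $e_i$ therefore gives
\begin{equation}\label{quad}
r_i=\delta_i+r_{i+1}\le C(\sqrt{r_{i+1}}+\epsilon).
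\end{equation}
Since $r_{k+1}=0$ and $r_1=q$, we get $q\le C\epsilon^{2^{-k}}$. Hence
$k\ge\log_2\log(1/\epsilon)-C$, which settles the case $\sigma>\sigma_c$.

\textbf{At best linear convergence for $\sigma\le\sigma_c$.} Let $\theta$ be a root of largest modulus
of $\theta^2-\sigma q\theta+\beta=0$. Then $|\theta|^2\ge\beta$, with equality if $\theta$ is not real.
In the complexified space, put $y=z-\theta x$. From $J^*z=\beta x$ we obtain
\begin{equation}\label{eig}
J^*y=\theta(y+\rho).
\end{equation}
Fix $i$ with $r_i>0$ and put $h=E_i^*y$. Orthogonality of the two ranges gives
\[
\|P_iy\|^2\ge\frac{\|L_i^*P_iy\|^2}{\beta_i}+\frac{\|h\|^2}{9r_i}.
\]
Applying $P_i$ to \eqref{eig} gives $\|L_i^*P_iy\|\ge\sqrt{\beta_i}\|P_iy\|-\|h\|-C\epsilon$. Together
these imply $\|h\|^2\le Cr_i\|P_iy\|(\|h\|+\epsilon)$, and so
\[
\|h\|\le C(r_i\|P_iy\|+\epsilon).
\]
Applying $\Pi_i$ to \eqref{eig} gives $(|\theta|-\sqrt{\beta_i})\|\Pi_iy\|\le\|h\|+C\epsilon$. Since
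$|\theta|-\sqrt{\beta_i}\ge r_i/C$, we conclude that
\begin{equation}\label{back}
\|P_{i-1}y\|\le C\big(\|P_iy\|+\epsilon/r_i\big).
\end{equation}
Take the last $i$ with $r_i\ge\sqrt\epsilon$. By \eqref{quad} and \eqref{norms},
$\|P_iy\|\le C\epsilon^{1/4}$. Iterating \eqref{back} down to $P_0=I$ yields
$\|y\|\le C^k\epsilon^{1/4}$.

If $\theta$ is real, then $\sigma q\ge2\sqrt{b^2+q}$. As $\sigma\le\sigma_c$, this forces $q\ge q_c$,
so $\|z\|^2\le\beta q$ by \eqref{norms}. Whether or not $\theta$ is real, we thus have
$|\theta|^2\le\beta+C\|y\|$. Using $\|P_iz\|\le|\theta|\|P_ix\|+\|y\|$ in \eqref{norms} gives, for
every $i$,
\[
\tfrac12r_i^2\le(|\theta|^2-\beta_i)\|P_ix\|^2+C\|y\|\le r_ir_{i+1}+C\|y\| .
\]
Hence $r_i\le2r_{i+1}+C\|y\|^{1/2}$, and $1/C\le q\le C^k\epsilon^{1/8}$. This proves
$k\ge\log(1/\epsilon)/C$. \qed

\subsection{Proof of Theorem~\ref{pure}}

Now $a=b=0$. For $1\le i\le k+1$ let $p_i=\sqrt{\beta_i}$, so that $p_1=0$ and $p_{k+1}=\sqrt q$.
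Let $\lambda_i=p_i+\tau$ with $\tau>0$. Then
\[
2\ip xz\le\sum_{i=1}^{k+1}\big(\lambda_i\|\Pi_ix\|^2+\lambda_i^{-1}\|\Pi_iz\|^2\big).
\]
By \eqref{norms}, the right side is affine in $\|P_1x\|^2,\dots,\|P_kx\|^2$, with coefficients
$(\lambda_{i+1}-\lambda_i)(1-\beta_i/(\lambda_i\lambda_{i+1}))\ge0$. Replace each $\|P_ix\|^2$ by
$r_{i+1}$. This replaces $\|\Pi_ix\|^2$ by $\delta_i$ and $\|\Pi_iz\|^2$ by
$\beta_i\delta_i+\delta_{i-1}^2/2$, where $\delta_0=\delta_{k+1}=0$. Letting $\tau\to0$, and omitting
indices with $\delta_i=0$, gives
\begin{align*}
\ip xz\le\sum_{i=1}^k\Big(p_i\delta_i+\frac{\delta_i^2}{4p_{i+1}}\Big)
&=\sum_{i=1}^k\Big(\frac23(p_{i+1}^3-p_i^3)-(p_{i+1}-p_i)^3\,\frac{5p_{i+1}+3p_i}{12p_{i+1}}\Big)\\
&\le\Big(\frac23-\frac5{12k^2}\Big)q^{3/2}.
\end{align*}
The function $\ip x{z(x)}$ is homogeneous of degree three. Euler's identity and the last claim of
Lemma~\ref{rep} now give
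\[
\epsilon\sqrt q\ge\sigma q^2-3\ip xz\ge q(\sigma q-2\sqrt q)+\frac{5q^{3/2}}{4k^2}
\ge-\epsilon q+\frac{5q^{3/2}}{4k^2}.
\]
Since $q\ge\varrho^2$, we obtain $k^2\ge5\varrho^2/(4(1+\varrho)\epsilon)$. \qed

\begin{remark}
The same proof applies if $a$ and $b$ tend to zero with $n$. This happens when the Gaussian entries
are not scaled by $n^{-1/2}$ and all weights stay fixed: rescaling $s$ by $\sqrt n$ and $m_3$ by
$n^{-2}$ then gives \eqref{m3} with weights $(a/n,b/\sqrt n,c,\sigma)$. The scaling of a random test
set therefore decides whether a dimension-free linear rate is possible on it.
\end{remark}

\section{Conclusions and Future Work}\label{sec5}

For Gaussian quartically-regularised cubic polynomials with fixed positive weights, the
high-dimensional evaluation complexity of approximate local minimization is
$\Theta(\log\log(1/\epsilon))$ above $\sigma_c$ and $\Theta(\log(1/\epsilon))$ at or below it. On these
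problems, neither nonconvexity nor a nearly singular Hessian prevents a linear rate.

The results have limits. The dimension tends to infinity before $\epsilon$ tends to zero, and the
constants depend on the weights. Algorithm~\ref{alg} uses the distribution of the data, its inner
sweeps cost a power of $1/\epsilon$, and it has not been tested numerically. We prove no matching
upper bound for Theorem~\ref{pure}, and we do not treat the cases where exactly one of $a,b$ vanishes.
It also remains open whether an adaptive descent method such as QQR attains the linear rate below
$\sigma_c$, and whether the construction extends to the higher-degree models of AR$p$.

\end{document}
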